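# Smooth Edge Priors Give Thompson Sampling $\tilde O(n^{3/2}\sqrt T)$ Bayesian Regret Under Unknown Bounded-Degree Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who treats $n$ connected units over $T$ rounds may know neither who influences whom nor how the influences combine. Thompson sampling over networks and reward parameters handles both unknowns, but its existing analysis requires total reward to be linear in the treatments. We remove this requirement.

Suppose that each unit's bounded mean outcome depends on its own treatment and on at most $d$ unknown neighbors, with arbitrary interactions. If the prior gives each first-order spillover coefficient a bounded conditional density, then exact Thompson sampling has Bayesian regret at most $2^{O(d)}n^{3/2}\sqrt{T\log(nT)}$. This holds for every budget and needs no minimum effect size.

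We also study outcomes that depend on the number of treated neighbors. If the values of the response curve have bounded conditional densities, we prove a bound with six regimes in $T$ that never exceeds $\tilde O(d^4n^{7/4}\sqrt T)$. Without smoothness, monotone curves satisfying a plateau condition of order $k$ give $\tilde O(d^2n^{1+k/2}\sqrt T)$.

For fixed $d\ge5$, all three exponents are optimal once directed networks and correlated noise are allowed. Lower bounds at constant budgets match the first bound for $T\le n^3$ and the other two at every horizon, up to logarithms and the trivial cap $nT$.

## 1 Introduction

Spillovers are often not additive. A second vaccinated contact may add little protection, and a household may adopt a product only after several friends have received it. An experimenter who allocates treatments repeatedly must learn such interactions from outcomes, often without a reliable map of the network.

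Gleich, Laber and Volfovsky (2026a) propose Thompson sampling from a joint posterior over the network and the reward parameters. They bound its regret when total reward is linear in the treatment vector, a property they call modular collapse. For non-additive rewards they analyze a different algorithm, which must be given a minimum spillover effect. In their simulations Thompson sampling also performs well with pairwise interactions and count-based responses, and they leave an analysis of richer spillover models open.

No analysis can give a degree-free power of $n$ for all priors. If a unit responds only when all of its $d$ neighbors are treated, an experimenter with a small budget must search on the order of $n^d$ candidate sets. We show that ordinary continuous priors remove this obstruction. Hiding an interaction requires several neighbor configurations to have almost the same mean, and such coincidences are rare enough to leave a power of $n$ that does not depend on $d$.

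Our contributions are as follows. The results assume means in $[0,1]$ and at most $d$ neighbors per unit, except where noted.

1. **Thompson sampling under general Neighborhood Interference.** If the first-order spillover coefficients have bounded conditional densities, exact Thompson sampling has Bayesian regret $2^{O(d)}n^{3/2}\sqrt{T\log(nT)}$. The interaction terms are arbitrary. A corollary covers unbounded Gaussian coefficients on sparse Erdős–Rényi networks.
2. **Count-based interference at every horizon.** For smooth priors on response curves, we prove a bound polynomial in $d$ with six regimes in $T$. It is at most $\tilde O(d^4n^{7/4}\sqrt T)$, and it is $\tilde O(d^4n\sqrt T)$ once $T\ge n^{10}$.
3. **Monotone responses without smoothness.** Under a plateau condition of order $k$, regret is $\tilde O(d^2n^{1+k/2}\sqrt T)$ for every prior. Diminishing returns have $k=1$, and a threshold of $k$ treated neighbors has order $k$.
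4. **Lower bounds.** No policy improves the exponents $3/2$, $7/4$ or $1+k/2$. The constructions use directed networks, correlated noise and constant budgets.

Section 2 reviews earlier work, and Sections 3 and 4 define the model and the policies. Section 5 states the results and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Background and Related Work

**Adaptive experimentation under interference.** We work under the Neighborhood Interference Assumption (NIA) of Sussman and Airoldi (2017). For known networks, Jamshidi et al. (2025) and Gleich et al. (2026b) obtain $\sqrt T$ regret.

For unknown directed networks of bounded in-degree, Agarwal et al. (2024) obtain total regret $\tilde O(n^{4/3}(2^dT)^{2/3})$ under general NIA. Wang et al. (2026) obtain $\tilde O(n(dT)^{2/3})$ for additive spillovers. Both bounds are frequentist and use unconstrained random exploration. For fixed $d$, our Bayesian bound is smaller than the first whenever $T\gg n$, and it allows any feasible set.

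The closest result is Theorem 1 of Gleich et al. (2026a). Under modular collapse it gives $R\sqrt{nTB\log(en/B)/2}$, where $B$ is the budget and $R$ bounds one-step regret. This is of order $n^2\sqrt T$ when $B$ and $R$ are of order $n$. That theorem needs neither smoothness nor a degree bound, but it excludes interactions in the total reward.

**Posterior sampling with nonlinear rewards.** Our reduction to confidence sets, and the coloring step in Lemma 3, come from the eluder-dimension analysis of Russo and Van Roy (2013, 2014). The eluder dimension of the NIA class is at least $\binom{n-1}{d}$, so their theorem gives a power of $n$ that grows with $d$.

The rank step in Lemma 3 is the triangular criterion from extremal combinatorics (Babai and Frankl, 1992). What we add is to apply it on level sets of the true reward, and to trade the degree of a separating polynomial against the prior probability of near ties. Work on convex ridge bandits (Lattimore, 2021; Bakhtiari et al., 2025) also allows unknown response curves, but it optimizes a single ridge function over a convex set.

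**Learning structure in generic models.** The idea that random perturbations remove hard instances is central to smoothed analysis. Examples include the gap estimates of Beier and Vöcking (2006) and the learning results of Kalai et al. (2009). Uhler et al. (2013) quantify near violations of faithfulness in graphical models. Our tie estimates are in the same spirit. Our lower bounds make informative actions costly, a device used for sparse linear bandits by Hao et al. (2020).

## 3 Model

**Setup.** There are $n\ge2$ units and $T\ge2$ rounds. The unknown network is $A\in\{0,1\}^{n\times n}$, with zero diagonal and neighborhoods $N_i=\{j:A_{ij}=1\}$. We do not require symmetry, so undirected networks are a special case.

In round $t$ the experimenter chooses $Z_t$ from a known nonempty set $\mathcal Z\subseteq\{0,1\}^n$. The main example is $\mathcal Z_B=\{z:\|z\|_1\le B\}$. The observations are
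$$Y_{t,i}=r_i(Z_t)+\varepsilon_{t,i},\qquad i=1,\dots,n.$$
We write $\omega$ for the full parameter, which consists of $A$ and all reward parameters.

**Outcome model.** The next two assumptions hold throughout, except that Corollary 1.1 relaxes the first.

**Assumption 1 (Sparse NIA).** For some $1\le d<n$, every unit has $|N_i|\le d$. The function $r_i:\{0,1\}^n\to[0,1]$ depends only on $z_i$ and $z_{N_i}$.

**Assumption 2 (Noise).** The vectors $\varepsilon_t$ are i.i.d. and independent of $\omega$. Each coordinate satisfies $\mathbb E e^{\lambda\varepsilon_{t,i}}\le e^{\lambda^2/2}$ for all real $\lambda$. Dependence across units is unrestricted.

The model is *count-based* if
$$r_i(z)=g_{i,z_i}(x_i(z)),\qquad x_i(z)=\sum_{j\in N_i}z_j,$$
for curves $g_{i,0},g_{i,1}:\{0,\dots,d\}\to[0,1]$. Curves may be shared among units.

**Maximization and regret.** Let $F_\omega(z)=\sum_ir_i(z)$. Let $Z^*(\omega)$ maximize $F_\omega$ over $\mathcal Z$, with a fixed tie-breaking rule. Define
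$$\operatorname{Reg}_T(\omega)=\mathbb E_\omega\sum_{t=1}^T\big[F_\omega(Z^*(\omega))-F_\omega(Z_t)\big].$$
Its average under the prior is $\operatorname{BayesReg}_T$. The letters $C$ and $c$ denote positive universal constants, and $\tilde O$ hides powers of $\log(nT)$.

## 4 Thompson Sampling and an Optimistic Counterpart

### 4.1 Joint Posterior Sampling

In round $t$, *Thompson sampling* draws $\omega_t$ from the exact posterior of $\omega$ and plays $Z_t=Z^*(\omega_t)$. The posterior uses the true prior and noise law. This is the policy that the Gibbs sampler of Gleich et al. (2026a) approximates. It has no forced exploration and does not use the horizon.

### 4.2 Confidence Sets and Optimism

Let $L=2^{d+1}$ in the general model and $L=2(d+1)$ in the count-based model. Let $\mathcal G_i$ consist of all functions of the model's form for unit $i$ whose values are multiples of $1/T$. Then $|\mathcal G_i|\le n^d(T+1)^L$. Set
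$$\alpha=(nT)^{-2},\qquad \beta=12+64\log\frac{2n^d(T+1)^L}{\alpha},\qquad W=4L\beta\le CL^2\log(nT).$$

Let $\hat r_{t,i}\in\mathcal G_i$ be a least-squares fit to the outcomes of unit $i$ before round $t$. Given a compact class $\mathcal F_i$ of functions of the model's form, define
$$\mathcal C_{t,i}=\Big\{f\in\mathcal F_i:\sum_{s<t}\big(f(Z_s)-\hat r_{t,i}(Z_s)\big)^2\le\beta/4\Big\}.$$

The *optimistic policy* over $(\mathcal F_i)$ plays a maximizer of $\sum_i\max_{f\in\mathcal C_{t,i}}f(z)$ over $\mathcal Z$, where an empty maximum is $0$. It uses $d$ and $T$, but neither a prior nor the noise law. For Thompson sampling these sets appear only in the analysis, with $\mathcal F_i$ the whole model class.

## 5 Theoretical Guarantees

### 5.1 General Neighborhood Interference

Any NIA reward can be written as
$$r_i(z)=\sum_{j\in N_i}\gamma_{ij}z_j+h_i(z_i,z_{N_i}),$$
where $h_i$ collects the baseline, the direct effect and all interactions.

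**Assumption 3 (Edge smoothness).** There is $\rho\ge1$ with the following property. Given $N_i$, $h_i$ and the other coefficients $\gamma_{ij'}$ of the same unit, each $\gamma_{ij}$ with $j\in N_i$ has prior density at most $\rho$.

The assumption does not require $h_i$ to be smooth or small. It also leaves dependence across units free, so $\gamma_{ij}=\gamma_{ji}$ is allowed.

Say that $(N_i,r_i)$ has a *$u$-tie* if, for some fixed value of $z_i$, three distinct patterns $z_{N_i}$ have means that differ pairwise by less than $2u$.

**Theorem 1 (General NIA).**

(a) *Under Assumption 3, Thompson sampling satisfies*
$$\operatorname{BayesReg}_T\le C\rho\,2^{5d/2}\,n^{3/2}\sqrt{T\log(nT)}.$$

(b) *Let $u=(n/T)^{1/4}$. Let $\mathcal F_i$ consist of the functions that have a representation as in Assumption 1 with no $u$-tie. For every $\omega$, the optimistic policy satisfies*
$$\operatorname{Reg}_T(\omega)\le C4^d\,n^{3/2}\sqrt T\log(nT)+2T\cdot\#\{i:(N_i,r_i)\text{ has a }u\text{-tie}\}.$$
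*Under any prior satisfying Assumption 3, the last term has expectation at most $12\rho^28^dn^{3/2}\sqrt T$.*

The exponent $3/2$ arises as follows. Consider the past rounds in which a unit had one particular true exposure. A sampled model that fits those rounds must give nearly the same mean to all of its own neighbor patterns that occurred often among them. If it has no $u$-tie, there are at most two such patterns.

No three vertices of a cube are collinear, so an affine function separates any other pattern from those two. Affine functions form a space of dimension $n+1$, which limits the number of large overestimates to about $n/u^2$. Ties occur in about $Tu^2$ rounds. Balancing the two counts gives $\sqrt{nT}$ per unit.

The argument extends to unbounded priors.

**Corollary 1.1 (Gaussian coefficients and Bernoulli edges).** *Fix $\lambda,\tau,\tau_0>0$. Let $A$ be an undirected Erdős–Rényi graph with edge probability at most $\lambda/n$, and let*
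$$r_i(z)=\sum_{S\subseteq N_i\cup\{i\}}\theta_{i,S}\prod_{j\in S}z_j.$$
*Given $A$, suppose that every coefficient is Gaussian, possibly degenerate, with absolute mean and standard deviation at most $\tau$. Suppose also that each $\theta_{i,\{j\}}$ with $j\in N_i$ has standard deviation at least $\tau_0$ and is independent of the other coefficients of unit $i$. Then Thompson sampling satisfies*
$$\operatorname{BayesReg}_T\le n^{3/2}\sqrt T\,(nT)^{o(1)}\qquad\text{as }nT\to\infty.$$

With independent Gaussian parameters, this covers the pairwise, saturation and treatment–spillover specifications of Gleich et al. (2026a), as well as the fully saturated model.

### 5.2 Count-Based Interference

In a count-based model all edges into a unit share one coefficient, so Assumption 3 generally fails. We place smoothness on the curve instead.

**Assumption 4 (Curve smoothness).** The model is count-based, and there is $\rho\ge1$ with the following property. For every curve $g=g_{i,\zeta}$ and every $x\in\{1,\dots,d\}$, the prior density of $g(x)$ given the other values of $g$ is at most $\rho$.

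No monotonicity is assumed. Define
$$\Psi_j=\big(n^{j(j+1)/2}\,T^2\big)^{1/(j+2)},\qquad \Psi=\min_{0\le j\le4}\Psi_j.$$

**Theorem 2 (Count-based rewards).** *Under Assumption 4, Thompson sampling satisfies*
$$\operatorname{BayesReg}_T\le C\rho^2d^4\log^6(nT)\;n\big(\sqrt T+\Psi\big).$$
*In particular, $\operatorname{BayesReg}_T=\tilde O(\rho^2d^4n^{7/4}\sqrt T)$.*

The rate per unit passes through six regimes.

| Horizon | Order of $\sqrt T+\Psi$ |
|---|---|
| $T\le n$ | $T$ |
| $n\le T\le n^{5/2}$ | $n^{1/3}T^{2/3}$ |
| $n^{5/2}\le T\le n^{9/2}$ | $n^{3/4}T^{1/2}$ |
| $n^{9/2}\le T\le n^{7}$ | $n^{6/5}T^{2/5}$ |
| $n^{7}\le T\le n^{10}$ | $n^{5/3}T^{1/3}$ |
| $T\ge n^{10}$ | $T^{1/2}$ |

The count-based model has fewer parameters than general NIA, yet its exponent is larger. Patterns with equal counts are tied exactly, and separating one count from two others requires a quadratic polynomial.

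### 5.3 Monotone Responses Without Smoothness

**Assumption 5 (Plateau condition of order $k$).** The model is count-based and every curve $g$ is nondecreasing. For some $1\le k\le d$ and $\kappa\ge1$, every curve satisfies
$$g(j)-g(j-1)\le\kappa\big(g(a+k)-g(a)\big)\qquad\text{whenever }0\le a<j\le d\text{ and }a+k\le d.$$

Thus a curve that is nearly flat over $k$ steps cannot rise sharply later. Any nondecreasing curve that is concave on $\{k-1,\dots,d\}$ satisfies the condition with $\kappa=1$. This includes diminishing returns ($k=1$), S-shaped curves, and the threshold $\mathbf 1\{x\ge k\}$.

**Theorem 3 (Monotone responses).** *For every prior supported on parameters satisfying Assumption 5 with given $k$ and $\kappa$, Thompson sampling satisfies*
$$\operatorname{BayesReg}_T\le C\kappa d^2\,n^{1+k/2}\sqrt{T\log(nT)}.$$
*The optimistic policy over this class satisfies the same bound on $\operatorname{Reg}_T(\omega)$ for every $\omega$ in the class.*

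### 5.4 Lower Bounds

**Theorem 4 (Lower bounds).** *Let $n\ge24$ and $\mathcal Z=\mathcal Z_B$. In each case below there are a prior, with directed networks, and a correlated Gaussian noise law under which every policy obeys the stated bound.*

(a) *If $d\ge2$, $B=2$ and $T\le n^3$, the prior satisfies Assumption 3 with $\rho=16$, and*
$$\operatorname{BayesReg}_T\ge c\,n\min\{T,\sqrt{nT}\}.$$

(b) *If $d\ge5$ and $B=5$, the prior satisfies Assumption 4 with $\rho=8$, and*
$$\operatorname{BayesReg}_T\ge c\,n\big(\sqrt T+\Psi\big).$$

(c) *If $1\le k\le d$, $n\ge8k$ and $B=k$, the prior is supported on parameters satisfying Assumption 5 with order $k$ and $\kappa=1$, and*
$$\operatorname{BayesReg}_T\ge c\,n\min\Big\{T,\big(\tfrac{n}{5k}\big)^{k/2}\sqrt T\Big\}.$$

*With independent noise, the same bounds hold without the leading factor $n$.*

Regret never exceeds $nT$. So for fixed $d$, Thompson sampling is worst-case optimal up to logarithms in each of these three settings. Taking $k=d$ in (c) shows that smoothness cannot be dropped from Theorem 1(a) or Theorem 2: without it, regret can remain linear until $T$ is of order $n^d$.

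## 6 Limitations and Conclusion

**Limitations.** We analyze exact posterior sampling and exact maximization. We make no claim about Gibbs mixing or running time, and we report no experiments.

The matching lower bounds use constant budgets, units that influence many others, and a common noise term. The best exponents may be smaller for undirected networks, independent noise or large budgets. Theorem 1 is matched only for $T\le n^3$, and we have not optimized the dependence on $d$ or $\rho$.

**Conclusion.** On unknown networks of bounded degree, Thompson sampling does not need modular collapse. A smooth prior on the edge effects gives $\sqrt T$ regret with a power of $n$ that is independent of the degree and of the order of the interactions. For count-based rewards with smooth curves, the same policy attains the optimal worst-case rate at every horizon, in the sense of Theorem 4, without being told which regime it is in.

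## A Preliminary Lemmas

**Lemma 1 (Coverage).** *Fix any policy and any $\omega$ with $r_i\in\mathcal F_i$. With probability at least $1-\alpha$, we have $r_i\in\mathcal C_{t,i}$ for all $t\le T$.*

*Proof.* Write $\|e\|_t^2=\sum_{s<t}e(Z_s)^2$ and $\ell=\log(2n^d(T+1)^L/\alpha)$. For $f\in\mathcal G_i$, put $e=f-r_i$. The two processes
$$\exp\Big(\pm\tfrac12\sum_{s<t}e(Z_s)\varepsilon_{s,i}-\tfrac18\|e\|_t^2\Big)$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\alpha$,
$$\Big|2\sum_{s<t}e(Z_s)\varepsilon_{s,i}\Big|\le\tfrac12\|e\|_t^2+4\ell\qquad\text{for all }f\in\mathcal G_i\text{ and all }t.$$

On this event, the squared loss of $f$ minus that of $r_i$ lies between $\frac12\|e\|_t^2-4\ell$ and $\frac32\|e\|_t^2+4\ell$. Rounding $r_i$ gives an $f\in\mathcal G_i$ with $\|e\|_t^2\le1$. The least-squares fit has no larger loss than this $f$, so $\|\hat r_{t,i}-r_i\|_t^2\le3+16\ell=\beta/4$. ∎

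Fix a unit $i$. Under Thompson sampling, let $f_t$ be its reward function under $\omega_t$. Under the optimistic policy, let $f_t$ maximize $f(Z_t)$ over $\mathcal C_{t,i}$, with $f_t=0$ if that set is empty. Define the *gain*
$$\delta_t=f_t(Z_t)-r_i(Z_t).$$
Call round $t$ *active* if $\delta_t>0$ and both $f_t$ and $r_i$ lie in $\mathcal C_{t,i}$. By the triangle inequality, every active round satisfies
$$\sum_{s<t}\big(f_t(Z_s)-r_i(Z_s)\big)^2\le\beta.\tag{1}$$
Let $G_i$ be the total gain of the active rounds.

**Lemma 2 (Reduction to gains).** *Thompson sampling satisfies*
$$\operatorname{BayesReg}_T\le1+\sum_i\mathbb EG_i.$$
*With $D=\{i:r_i\notin\mathcal F_i\}$, the optimistic policy satisfies*
$$\operatorname{Reg}_T(\omega)\le1+2T|D|+\sum_{i\notin D}\mathbb E_\omega G_i.$$

*Proof.* Under Thompson sampling, $\omega_t$ and $\omega$ have the same law given the history. Hence $\mathbb EF_\omega(Z^*(\omega))=\mathbb EF_{\omega_t}(Z_t)$, and Bayesian regret equals the expected sum of the gains over all units and rounds. The set $\mathcal C_{t,i}$ is determined by the history, so
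$$\mathbb P(f_t\notin\mathcal C_{t,i})=\mathbb P(r_i\notin\mathcal C_{t,i})\le\alpha.$$
Inactive rounds therefore contribute at most $2nT\alpha\le1$.

For the optimistic policy, let $U_t(z)$ be the objective that it maximizes. Suppose that $r_i\in\mathcal C_{t,i}$ for all $t$ and all $i\notin D$. Then
$$F_\omega(Z^*(\omega))\le U_t(Z^*(\omega))+|D|\le U_t(Z_t)+|D|.$$
The difference $U_t(Z_t)-F_\omega(Z_t)$ is the sum of the gains, and each unit in $D$ contributes at most $1$ to it. The supposition fails with probability at most $n\alpha$, which costs at most $n^2T\alpha\le1$. ∎

Partition $\{0,1\}^n$ into at most $L$ *cells* according to the true exposure of unit $i$. This exposure is $(z_i,z_{N_i})$ in the general model and $(z_i,x_i(z))$ in the count-based model. Both $z_i$ and $r_i$ are constant on each cell.

An active round $t$ is *$(k,u)$-separated* if there is a real polynomial $P_t$ of degree at most $k$ such that:

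- $P_t(Z_t)\ne0$;
- $P_t(z)=0$ for every $z$ in the cell of $Z_t$ with $|f_t(z)-r_i(z)|<u$.

**Lemma 3 (Counting).** *For every integer $k\ge0$ and every $u>0$, at most $Wn^k/u^2$ rounds are $(k,u)$-separated.*

*Proof.* If $u>1$, the two conditions contradict each other at $z=Z_t$. So let $u\le1$, and fix a cell.

Let $t$ be a separated round in this cell. By (1), at most $\beta/u^2$ earlier rounds $s$ in the cell have $P_t(Z_s)\ne0$. We can therefore color the separated rounds of the cell greedily, in time order, so that $P_t(Z_s)=0$ whenever $s<t$ have the same color. This uses at most $\lfloor\beta/u^2\rfloor+1\le2\beta/u^2$ colors.

Within one color, the matrix $(P_t(Z_s))_{s,t}$ is triangular with nonzero diagonal. The corresponding $P_t$ are thus linearly independent as functions on $\{0,1\}^n$. Their number is at most $\sum_{j\le k}\binom nj\le2n^k$. Summing over colors and cells gives $4L\beta n^k/u^2$. ∎

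We also use the following calculation. Suppose that, within some set of active rounds, at most $b/v^2$ have $\delta_t\ge v$, for every $v>0$. Then the total gain of the set is at most
$$\int_0^\infty\min\{T,b/v^2\}\,dv=2\sqrt{bT}.\tag{2}$$

## B Proof of Theorem 1

**Step 1: ties are rare.** We claim that under Assumption 3,
$$\mathbb P\big((N_i,r_i)\text{ has a }u\text{-tie}\big)\le6\cdot8^d\rho^2u^2.\tag{3}$$

Condition on $N_i$ and $h_i$. Fix $z_i$ and three distinct patterns $\xi_0,\xi_1,\xi_2$, with means $\mu_0,\mu_1,\mu_2$. Choose a coordinate $j$ on which the patterns do not all agree. Relabel them so that $\xi_2$ differs from the other two at $j$.

Then $\mu_1-\mu_0$ does not involve $\gamma_{ij}$, while $\mu_2-\mu_0$ has coefficient $\pm1$ on $\gamma_{ij}$. Given the other coefficients, the event $|\mu_2-\mu_0|<2u$ has probability at most $4\rho u$. Using a coordinate on which $\xi_0$ and $\xi_1$ differ gives $\mathbb P(|\mu_1-\mu_0|<2u)\le4\rho u$ in the same way. So both events occur with probability at most $16\rho^2u^2$.

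There are at most $8^d/6$ triples and two values of $z_i$. A union bound proves (3).

**Step 2: rounds without ties are separated.** Let $t$ be active. Suppose that $f_t$, with its neighborhood $N$, has no $u$-tie, and let $0<v\le\min\{u,\delta_t\}$.

On the cell of $Z_t$, the function $f_t$ depends only on $z_N$. Let $X\subseteq\{0,1\}^N$ be the set of patterns whose value under $f_t$, at own treatment $Z_{t,i}$, differs from $r_i(Z_t)$ by less than $v$. Since there is no $u$-tie, $|X|\le2$. Since $\delta_t\ge v$, the played pattern is not in $X$.

No three distinct vertices of a cube are collinear, so the played pattern lies outside the affine hull of $X$. Some affine function of $z_N$ therefore vanishes on $X$ and not at $Z_t$. Hence round $t$ is $(1,v)$-separated.

**Step 3: summing the gains.** Consider the active rounds in which $f_t$ has no $u$-tie. By Lemma 3, the number with $\delta_t\ge v$ is at most $Wn/v^2$ for $v\le u$, and at most $Wn/u^2$ for $v>u$. Integrating over $v\in(0,1]$ as in (2), their total gain is at most
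$$2\sqrt{WnT}+Wn/u^2.\tag{4}$$

For (a), the marginal law of $\omega_t$ is the prior. So (3) and (4) give
$$\mathbb EG_i\le2\sqrt{WnT}+Wn/u^2+6\cdot8^d\rho^2u^2T.$$
Minimizing over $u>0$ yields
$$\mathbb EG_i\le2\big(1+\rho\sqrt{6\cdot8^d}\big)\sqrt{WnT}.$$
Part (a) follows from Lemma 2 and $W\le C4^d\log(nT)$.

For (b), in every active round $f_t$ has a representation with no $u$-tie. With $u^2=\sqrt{n/T}$, (4) gives $G_i\le3W\sqrt{nT}$. Every unit in $D$ has a $u$-tie, so Lemma 2 gives the stated bound. The bound on the expectation of its last term follows from (3). ∎

### B.1 Proof of Corollary 1.1

Let $d_0$ be the least positive integer with $\lambda^{d_0}/d_0!\le\alpha$, and put $d=\min\{d_0,n-1\}$. Then $\mathbb P(|N_i|>d)\le\alpha$ and $d=o(\log(nT))$. Put
$$M=1+2^{d+1}\tau\Big(1+\sqrt{2\log(2^{d+2}/\alpha)}\Big)=(nT)^{o(1)}.$$
Call a parameter *regular* for unit $i$ if $|N_i|\le d$ and $\|r_i\|_\infty\le M$. By the Gaussian tail bound, this has prior probability at least $1-2\alpha$.

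Transform all outcomes by $y\mapsto\frac12+\frac y{2M}$, which does not change the policy. Regular reward functions now take values in $[0,1]$, and Assumption 2 still holds. Assumption 3 holds with $\rho=\max\{1,M/\tau_0\}$.

Require in addition that $\omega$ and $\omega_t$ be regular in an active round. Step 1 bounds the probability of having both $|N_i|\le d$ and a $u$-tie, and Steps 2 and 3 are unchanged. On the original scale, the expected gain of the active rounds is therefore at most $\sqrt{nT}\,(nT)^{o(1)}$ per unit.

By Lemma 1, $\omega$ is regular and its reward function lies in $\mathcal C_{t,i}$ with probability at least $1-3\alpha$. The same holds for $\omega_t$. On the original scale,
$$\mathbb E\|r_i\|_\infty^2\le2\tau^2\,\mathbb E4^{|N_i|+1}\le8\tau^2e^{3\lambda}.$$
By Cauchy–Schwarz, inactive rounds contribute $O(nT\sqrt\alpha)=O(1)$ over all units. ∎

## C Proof of Theorem 2

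Fix a unit $i$ and set
$$H=\max\{4W,\,8\rho(d+1)^2\}\le C\rho d^2\log(nT).$$
In an active round $t$, let $g$ be the sampled curve for own treatment $Z_{t,i}$. Let $x(z)$ be the number of treated neighbors in the sampled network. List the counts $0,\dots,d$ as $y_0,\dots,y_d$, so that the distances
$$a_l=|g(y_l)-r_i(Z_t)|$$
are nondecreasing in $l$. Define $J$ by $x(Z_t)=y_J$. Then $\delta_t=a_J$.

**Step 1: separation.** For $0\le l\le J$ and $0<v\le a_l$, the polynomial $\prod_{b<l}(x(z)-y_b)$ shows that round $t$ is $(l,v)$-separated. In particular, by Lemma 3 and (2), the rounds with $J=0$ have total gain at most $2\sqrt{WT}$.

**Step 2: ties.** For $1\le j\le d$ and positive $u_1,\dots,u_j$, we claim that
$$\mathbb P(t\text{ is active and }a_l\le u_l\text{ for }l=1,\dots,j)\le\prod_{l=1}^j(Hu_l).\tag{5}$$
On this event, one of the two sampled curves has distinct counts $y_0,\dots,y_j$ with $|g(y_l)-g(y_0)|\le2u_l$ for all $1\le l\le j$. The sampled curves have the prior as their marginal law.

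Fix the curve and the counts. For each $l\ge1$ with $y_l\ne0$, the value $g(y_l)$ appears in only one constraint. Conditioning on the other values removes that constraint at the cost of a factor $4\rho u_l$. If some $l\ge1$ has $y_l=0$, remove its constraint last, using the conditional density of $g(y_0)$.

A union bound over at most $2(d+1)^{j+1}$ choices proves (5).

**Step 3: classes of rounds.** By (5), the expected number of active rounds with $a_1\le1/T$ is at most $H$. Consider the other active rounds with $J\ge1$.

Classify them by $K=\min\{J,4\}$ and by the powers of two $u_1,\dots,u_K\le1$ for which $a_l\in(u_l/2,u_l]$. There are at most $4(1+\log_2T)^4$ classes. Fix a class whose expected size $M$ is positive. By (5), and by Step 1 with Lemma 3,
$$M\le T\prod_{l=1}^j(Hu_l)\quad(0\le j\le K),\qquad\quad Mu_l^2\le Hn^l\quad(1\le l\le K).\tag{6}$$
Square the first inequality and substitute the second. This gives $M^{j+2}\le H^{3j}T^2n^{j(j+1)/2}$. Since $3j\le2(j+2)$ for $j\le4$,
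$$M\le H^2\Psi_j\qquad(0\le j\le K).\tag{7}$$

If $K=4$, the expected gain of the class is at most $M\le H^2\Psi$.

If $K\le3$, then $J=K$, and the expected gain is at most $u_KM$. Take $j=K$ in (6) and eliminate $u_1,\dots,u_{K-1}$ to obtain
$$M^{(K+1)/2}\le H^{(3K-1)/2}\,T\,n^{K(K-1)/4}\,u_K.$$
Multiply by $u_K^{K+2}M^{(K+3)/2}$ and use $Mu_K^2\le Hn^K$:
$$(u_KM)^{K+2}\le H^{2K+1}\,T\,n^{K(3K+5)/4}\le H^{2(K+2)}\,T\,n^{K(K+1)}.$$

Put $R=u_KM/H^2$. The last display shows that $R\le\sqrt T$ or $R\le n^{K+1}$. In the second case, (7) gives $R\le\Psi_j$ for $j\le K$. For $K<j\le4$ we then have
$$\Psi_j^{j+2}=\Psi_K^{K+2}\prod_{l=K+1}^jn^l\ge R^{j+2},$$
so $R\le\Psi$.

Every class therefore has expected gain at most $H^2(\sqrt T+\Psi)$. Hence
$$\mathbb EG_i\le2\sqrt{WT}+H+4(1+\log_2T)^4H^2\big(\sqrt T+\Psi\big).$$
Lemma 2 gives the first claim. The second follows from $\Psi\le\Psi_2=n^{3/4}\sqrt T$. ∎

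## D Proof of Theorem 3

Let $t$ be active with $\delta_t\ge v>0$. Let $g$ be the curve of $f_t$ at own treatment $Z_{t,i}$, and let $x(z)$ be its treated-neighbor count. Put
$$\mu=r_i(Z_t),\qquad p=x(Z_t),\qquad \eta=\frac{v}{2\kappa d},\qquad I=\{y:|g(y)-\mu|<\eta\}.$$
Since $g$ is nondecreasing, $I$ is an interval of counts. Since $g(p)-\mu\ge v>\eta$, it lies entirely below $p$.

Suppose that $|I|>k$. Then $I$ contains $a$ and $a+k$ for some $a$, so $g(a+k)-g(a)<2\eta$. By Assumption 5, every later increment is at most $2\kappa\eta$. There are at most $d-1$ increments between $a+k$ and $p$. Thus
$$g(p)-\mu<\eta+2\kappa\eta(d-1)<v,$$
which is a contradiction.

So $|I|\le k$, and the polynomial $\prod_{y\in I}(x(z)-y)$ shows that round $t$ is $(k,\eta)$-separated. By Lemma 3, at most $4\kappa^2d^2Wn^k/v^2$ active rounds have $\delta_t\ge v$. By (2),
$$G_i\le4\kappa d\sqrt{Wn^kT}.$$
Both claims follow from Lemma 2 and $W\le Cd^2\log(nT)$. ∎

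## E Proof of Theorem 4

Let $m=q=\lfloor n/4\rfloor$, so that $q\ge\max\{6,n/5\}$. Reserve $q$ units as *candidates* and $m$ others as *responders*. All responders have the same mean function $w$ and receive the same $N(0,1)$ noise. The other noise terms are independent $N(0,1)$ variables. Every argument below also works with $m=1$ and the same $q$, which gives the claim for independent noise.

The responders supply one scalar observation per round. If two parameters differ only in $w$, the chain rule for relative entropy gives
$$\operatorname{KL}(\mathbb P_w\,\|\,\mathbb P_{w'})=\tfrac12\,\mathbb E_w\sum_{t=1}^T\big(w(Z_t)-w'(Z_t)\big)^2.\tag{8}$$

### E.1 Parts (a) and (b)

**The priors.** Let $k=B\in\{2,5\}$. Reserve $k$ further units as *hubs* and $m$ as *followers*. The followers share one reward function, and their neighbors are the hubs.

With probability $1/2$ the responders have no neighbors, and $w\equiv1/4$. Otherwise their common neighborhood is a uniformly random $k$-set $S$ of candidates. All units other than followers and responders have no neighbors and reward $0$. The random quantities below are independent of one another and of the network.

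In part (a), with hubs $1,2$ and $S=\{j,j'\}$, the follower and responder means are
$$\gamma_1'z_1+\gamma_2'z_2+\tfrac14z_1z_2\qquad\text{and}\qquad w(z)=\tfrac14+\gamma_1z_j+\gamma_2z_{j'}+\tfrac58z_jz_{j'}.$$
All four coefficients are uniform on $[0,1/16]$. Assumption 3 holds with $\rho=16$.

In part (b), each unit uses the same curve under both of its own treatments.

- The responders' curve has $g(0)=1/4$, and its other values are uniform on $[0,1]$.
- The followers' curve has $g(0)=0$ and $g(5)$ uniform on $[1/4,3/8]$. Its other values are uniform on $[0,1/8]$.
- All remaining curves have $g(0)=0$, and their other values are uniform on $[0,1]$.

Assumption 4 holds with $\rho=8$.

In both parts, a follower's mean lies in $[1/4,3/8]$ when all hubs are treated and in $[0,1/8]$ otherwise. From now on, condition on all parameters except those of the responders.

**Probing is costly.** Call a round a *probe* if it does not treat all hubs. Since $B=k$, only probes can treat candidates.

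Let $\mathbb P_0$ be the law of the history when the responders have no neighbors. Let $X$ be the expected number of probes under $\mathbb P_0$. Under this law each probe has regret at least $m/8$, so the conditional Bayesian regret is at least $mX/16$.

**Weak edges are hard to detect.** Fix $0<R\le n^k$. Set
$$s_l=\tfrac1{16}\min\big\{1,\sqrt{n^l/R}\big\}\quad(1\le l<k),\qquad s_k=1.$$
Then $s_l^2n^{-l}\le1/R$ for all $1\le l\le k$.

Define an event $E$ on the responders' coefficients. In part (a), it is the event $\gamma_1,\gamma_2\le s_1$. In part (b), it is the event that $g(5)\ge7/8$ and $|g(l)-1/4|\le s_l$ for $1\le l\le4$.

Fix coefficients in $E$, and let $\mathbb P_S$ be the law of the history when the responders' neighborhood is $S$. Treating exactly $S$ earns total mean reward at least $7m/8$. Every other feasible action earns at most $(5/16+3/8)m$. So each round that does not treat exactly $S$ has regret at least $m/8$.

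For a fixed feasible action and uniform $S$, the probability that at least $l$ members of $S$ are treated is at most $\binom kl(k/q)^l\le Cn^{-l}$. When exactly $l\ge1$ members are treated, $|w-1/4|\le s_l$. By (8), for a universal constant $C_1$,
$$\operatorname{avg}_S\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_S)\le CX\sum_{l=1}^ks_l^2n^{-l}\le C_1X/R.$$

Suppose that $X\le R/(8C_1)$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_S$ is at most $1/4$. Under $\mathbb P_0$, the fraction of rounds that treat exactly $S$ has average at most $\binom qk^{-1}\le1/4$. Under $\mathbb P_S$, its expectation therefore has average at most $1/2$. The conditional Bayesian regret is then at least $\mathbb P(E)\,mT/32$.

If instead $X>R/(8C_1)$, the bound $mX/16$ applies. In either case, after removing the conditioning,
$$\operatorname{BayesReg}_T\ge c\,m\min\{R,\;T\,\mathbb P(E)\}.\tag{9}$$

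**Part (a).** Here $\mathbb P(E)=\min\{1,n/R\}$. Take $R=\min\{T,\sqrt{nT}\}$, which is at most $n^2$ because $T\le n^3$. Then $T\,\mathbb P(E)\ge R$, and (9) proves the claim.

**Part (b) for $T\le n^{10}$.** Take $R=\Psi$, so that $R\le\Psi_4\le n^5$. Let $j$ be the number of $l\in\{1,2,3,4\}$ with $n^l<R$. Then
$$T\,\mathbb P(E)=8^{-5}\,T\prod_{l=1}^j\sqrt{n^l/R}=8^{-5}\,\Psi_j^{(j+2)/2}R^{-j/2}\ge8^{-5}R.$$
So (9) gives regret at least $cm\Psi$. This suffices, because every $\Psi_j$ with $j\le4$ is at least $\sqrt T$ when $T\le n^{10}$.

**Part (b) for $T>n^{10}$.** Now $\Psi\le\Psi_4\le\sqrt T$, so a lower bound of order $m\sqrt T$ suffices. We change the prior for the followers and responders, and give them all hub $1$ as their only neighbor.

The followers' curve $g$ has independent values, uniform on $[1/4,3/4]$. The responders' curve is
$$x\mapsto1-g(x)+\sigma\epsilon\,\mathbf 1\{x\ge1\},$$
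where $\sigma$ is an independent uniform sign and $\epsilon=1/(4\sqrt T)$. All conditional densities are at most $2$, and the total mean reward is $m+m\sigma\epsilon z_1$.

Given $g$, (8) bounds the relative entropy between the two signs by $2\epsilon^2T=1/8$. Their total variation distance is therefore at most $1/4$. In each round the policy chooses the wrong value of $z_1$ with probability at least $3/8$. Its Bayesian regret is at least $3m\sqrt T/32$.

### E.2 Part (c)

Let $Q=\binom qk$. Since $q\ge2k$ and $q\ge n/5$, we have $Q\ge\max\{2,(n/(5k))^k\}$.

Give the responders a common, uniformly random $k$-set $S$ of candidates as neighbors. Give them the curve $\epsilon\,\mathbf 1\{x\ge k\}$, where $\epsilon=\frac12\min\{1,\sqrt{Q/T}\}$. All other rewards are $0$. Assumption 5 holds with $\kappa=1$. Every feasible action other than treating exactly $S$ has regret $m\epsilon$.

Let $\mathbb P_0$ be the law of the history when $w\equiv0$. By (8),
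$$\operatorname{avg}_S\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_S)\le\frac{\epsilon^2T}{2Q}\le\frac18.$$
As in Section E.1, the expected fraction of rounds that treat exactly $S$ has average at most $1/Q+1/4\le3/4$. Hence
$$\operatorname{BayesReg}_T\ge\frac{m\epsilon T}4=\frac m8\min\big\{T,\sqrt{QT}\big\}.\qquad∎$$
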